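# When Is Variable Omission Harmless for Algorithmic Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores are routinely fitted without some of the features that determine the outcome. Fu, Liang and Zhang measure the resulting bias by the gap between two groups' mean prediction errors. They find when it vanishes for linear regression, and for probit regression with normal features. We ask when it vanishes in classification if normality is not assumed. Call an omission *harmless* if the bias is zero for every value of the true coefficients. We show that: (1) in a probit model with any number of continuous features, an omission is harmless if and only if the groups are identically distributed or the omitted features are linear in the retained ones plus independent Gaussian noise; (2) in a logit model, it is harmless if and only if the probability of group membership is affine in the retained features, for every distribution with an exponential moment when one feature is retained and for broad classes otherwise; and (3) for two different Gaussian groups, no omission from a logit model is harmless, even that of pure noise.

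## 1 Introduction

### 1.1 Motivation and research questions

Suppose a lender stops collecting one of the variables in its default model. It wants to know whether the refitted model will overstate the risk of one demographic group relative to another. It knows how the features are distributed in each group, and it wants a guarantee that does not depend on the true coefficients.

For linear regression, Fu, Liang and Zhang (2021, Proposition 2.3.3) give such a guarantee. Dropping $X_2$ and keeping $X_1$ creates no bias exactly when

$$\Delta_2=\frac{\operatorname{Cov}(X_1,X_2)}{\operatorname{Var}(X_1)}\,\Delta_1,$$

where $\Delta_i$ is the difference between the group means of $X_i$. For probit regression their condition is $\Delta_2=0$ (Proposition 3.3.3). That calculation treats the features as independent normal variables, with a common variance for the omitted one.

Normality appears there as a way to obtain closed forms. Is it only a convenience? In which populations can features be dropped from a classifier without creating bias? And is the answer the same for probit and logit?

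### 1.2 Definitions

Let $A\in\{0,1\}$ be the group attribute, with $p=\Pr(A=1)\in(0,1)$. The feature vector is $X=(U,V)$, where $U\in\mathbb R^d$, $d\ge1$, is retained and $V$ is omitted. Write $\tilde U=(1,U)$. Throughout, $X$ has a nonsingular covariance matrix and $\mathbb Ee^{c|X|}<\infty$ for some $c>0$.

For the probit or logit link $F$, the true and fitted risks are

$$Y=F(\beta\cdot(1,X)),\qquad \hat Y=F(\gamma\cdot\tilde U),$$

where $\gamma$ maximizes $\mathbb E[Y\log\hat Y+(1-Y)\log(1-\hat Y)]$. This objective is smooth, has a negative definite Hessian, and tends to $-\infty$ at infinity. So $\gamma$ is a smooth function of $\beta$. Following Fu et al., the *bias* is

$$\tau(\beta)=\mathbb E[\hat Y-Y\mid A=1]-\mathbb E[\hat Y-Y\mid A=0]=\frac{\mathbb E[(A-p)(\hat Y-Y)]}{p(1-p)}.$$

Omitting $V$ is **harmless** if $\tau(\beta)=0$ for every $\beta$.

Harmlessness is unchanged if we standardize $U$ and replace $V$ by its standardized least-squares residual on $\tilde U$. In all proofs, therefore, $\mathbb EX=0$ and $\operatorname{Cov}X=I$. If omitting $V$ is harmless, so is omitting any single linear combination of its coordinates.

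We write $\Pi g$ for the least-squares projection of $g$ onto affine functions of $U$, and $g^\perp=g-\Pi g$. The projection with weight $W$ is

$$\Pi_Wg=\tilde U^\top\,\mathbb E[W\tilde U\tilde U^\top]^{-1}\,\mathbb E[W\tilde Ug].$$

We use two standard facts about a square-integrable $g$.

- **(M)** If $g$ is orthogonal to all polynomials in a subvector of $X$, its conditional mean given that subvector is zero. This follows from the exponential moment.
- **(Z)** If $\mathbb E[gY]=0$ for every $\beta$, then $\mathbb E[g\mid X]=0$. To see this, differentiate in the slopes at zero and apply (M).

### 1.3 Fairness and omitted-variable literature

Besides Fu et al., the closest fairness work is Khani and Liang (2020), who compute $|\tau|$ for least squares with noisy or omitted features. Lee (1982), Gail et al. (1984) and Yatchew and Griliches (1985) study how omission changes the coefficients of nonlinear models. It is classical that an independent normal omitted variable leaves a probit model correctly specified (Wooldridge, 2002), and Wang and Louis (2003) find the noise distributions that preserve a given link. Those results concern coefficients or the whole regression function. Harmlessness constrains only one number for each $\beta$, and we assume no independence.

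The protective effect of an affine propensity is a form of double robustness (Shah and Bühlmann, 2019, Theorem 2; see also Robins et al., 2007; Han and Ding, 2026). Converses are known for linear estimators when the outcome regression is unrestricted (Blandhol et al., 2022). Here the outcome ranges only over a finite-dimensional probit or logit family, for which we know of no earlier converse.

Two proof ideas are borrowed. Exchanging solutions of a differential equation (Proposition 2.3.2) is the basic device of differential Galois theory. Keeping only the largest term in a product of rapidly divergent series (Proposition 3.3.3) is the method of Bender (1975).

### 1.4 Summary of results

Section 2 settles the probit case whenever $U$ has a density. Unless the groups are identically distributed, harmlessness forces the omitted features to be Gaussian noise around a linear function of the retained ones (Theorem 2.3.4). Thus the Gaussian mechanism used by Fu et al. is the only one.

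Section 3 treats logit, where Gaussian noise gives no protection. Harmlessness is equivalent to an affine propensity under any one of four conditions, the first of which is just $d=1$ (Theorem 3.3.4). For an arbitrary density with $d\ge2$ we prove less: the harmless propensities lie in a space of dimension at most $\binom{d+4}{4}$.

Section 4 specializes to Gaussian groups. It also shows that, for bounded features, an omission that is not harmless creates bias for almost every $\beta$.

## 2 Probit

### 2.1 Data generating process

Here $F=\Phi$, with density $\varphi$, and $U$ has a Lebesgue density. We say that $V$ is *Gaussian noise given $U$* if $V=LU+G$ for a matrix $L$ and a normal vector $G$ independent of $(U,A)$. After standardization, this says that $V\sim\mathcal N(0,I)$ independently of $(U,A)$. Put

$$\rho_0=\mathbb E[A-p\mid U].$$

### 2.2 Correctly specified model

We first record the known sufficient conditions.

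**Proposition 2.2.1.** *Omitting $V$ is harmless if $A$ is independent of $X$, or if $V$ is Gaussian noise given $U$.*

*Proof.* In the first case, $\hat Y-Y$ is independent of $A$. In the second,

$$\mathbb E[Y\mid U,A]=\Phi\Big((\beta_0+\beta_U\cdot U)\big/\sqrt{1+|\beta_V|^2}\Big).$$

This function belongs to the fitted family, so it equals $\hat Y$. ∎

### 2.3 Model mis-specification and bias

The converse takes three steps. The first non-Gaussian conditional moment of $V$ satisfies a weighted regression identity (Proposition 2.3.1). The weight can be exchanged for a slowly varying one (Proposition 2.3.2). The identity then forces $\rho_0=0$ (Proposition 2.3.3).

Write $\eta=a+x\cdot U$ and $W=\varphi^2/(\Phi(1-\Phi))$.

**Proposition 2.3.1.** *Suppose $V$ is scalar, is not Gaussian noise given $U$, and can be omitted harmlessly. Then there are $j\ge1$ and square-integrable functions $h,k$ of $U$, not both zero, such that for all $a,x$,*

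$$\mathbb E\big[\rho_0\,\varphi(\eta)\,\Pi_{W(\eta)}(H(\eta)h)\big]=\mathbb E\big[k\,\varphi(\eta)H(\eta)\big].\tag{1}$$

*Here $H=\Phi^{(j)}/\varphi$ is a polynomial of degree $j-1$. If $j=1$ then $\Pi h=0$, and if $j=2$ then $\mathbb Eh=0$.*

*Proof.* Let $G$ be an independent standard normal variable. Its law is determined by its moments, so there is a least $j$ for which $\zeta=\mathbb E[V^j\mid U,A]-\mathbb EG^j$ is nonzero. Set $h=\mathbb E[\zeta\mid U]$ and $k=\mathbb E[(A-p)\zeta\mid U]$. They are not both zero because $A$ is binary. The last two claims follow from standardization.

Take $Y=\Phi(\sqrt{1+y^2}\,\eta+yV)$. With $G$ in place of $V$, its conditional mean would be exactly $\Phi(\eta)$. Comparing Taylor expansions gives, in every $L^q$ with $q<\infty$,

$$\mathbb E[Y\mid U,A]=\Phi(\eta)+\frac{y^j}{j!}\varphi(\eta)H(\eta)\zeta+O(y^{j+1}).$$

The score at $\gamma=(a,x)$ is therefore $\frac{y^j}{j!}\mathbb E[\tilde UW(\eta)H(\eta)h]+O(y^{j+1})$. Its Jacobian at $y=0$ is $-\mathbb E[W(\eta)\tilde U\tilde U^\top]$. Hence

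$$\gamma\cdot\tilde U=\eta+\frac{y^j}{j!}\Pi_{W(\eta)}(H(\eta)h)+O(y^{j+1}).$$

The coefficient of $y^j$ in $\mathbb E[(A-p)(\hat Y-Y)]=0$ gives (1). ∎

The functions $\alpha=\varphi/\Phi$ and $\bar\alpha=\varphi/(\Phi-1)$ satisfy $W=-\alpha\bar\alpha$, and both solve

$$z'=-az-z^2.\tag{2}$$

Equation (2) also has the odd formal solution $z=-a-a^{-1}+2a^{-3}-\cdots$, the reciprocal of Mills' series. Put $W_*=z^2=a^2+2-\cdots$.

**Proposition 2.3.2.**

1. *The functions $a,\alpha,\bar\alpha$ are algebraically independent. Each $W^{(i)}/W$ is a polynomial in them, whose part of highest degree in $(\alpha,\bar\alpha)$ is $(-1)^ii!\,e_i$, where $e_i=\sum_{l=0}^i\alpha^l\bar\alpha^{i-l}$.*
2. *As an identity of formal Taylor series in $x$, equation (1) remains true with $W_*$ in place of $W$.*
3. *The series $W_*H$ is not a polynomial.*

*Proof.* Since $1/\alpha-1/\bar\alpha=1/\varphi$, we have $\mathbb R(a,\alpha,\bar\alpha)=\mathbb R(a,\varphi,\Phi)$. This field has transcendence degree three, because $\varphi$ is not algebraic and $\Phi$ is not elementary (Liouville's theorem; see Rosenlicht, 1972). The rest of part 1 follows by induction from $W'/W=-2a-\alpha-\bar\alpha$ and (2).

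Divide (1) by $\varphi(a)$ and normalize the weight by $W(a)$. The matrix being inverted equals $I$ at $x=0$. So each Taylor coefficient of (1) is a polynomial identity in $a,\alpha,\bar\alpha$. By independence, we may substitute $\alpha=\bar\alpha=z$. The polynomials for $W^{(i)}/W$ were computed using only (2), so they become $W_*^{(i)}/W_*$. This proves part 2.

If $W_*H$ were a polynomial, then $z=-a-W_*'/(2W_*)$ would be rational. Then $1/z$ would be a rational solution of $u'=au+1$. Comparing pole orders rules out poles, and comparing degrees rules out polynomials. ∎

**Proposition 2.3.3.** *Under the assumptions of Proposition 2.3.1, $\rho_0=0$.*

*Proof.* Suppose $\rho_0\neq0$. Use the weight $W_*$, and substitute

$$x=-\xi/a,\qquad \varepsilon=a^{-2},\qquad T=\xi\cdot U.$$

Then $\varphi(\eta)/\varphi(a)=e^{T-\varepsilon T^2/2}$. For $\Lambda\in\{W_*,H,W_*H\}$,

$$\frac{\Lambda(\eta)}{\Lambda(a)}=\sum_{i\ge0}\kappa_iT^i,\qquad \kappa_i=\frac{(-1)^i\Lambda^{(i)}(a)}{i!\,a^i\Lambda(a)}\in\mathbb R[[\varepsilon]].\tag{3}$$

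The order of $\kappa_i$ in $\varepsilon$ strictly increases with $i$ as long as $\kappa_i\ne0$. For $W_*$ and $H$, these series are

$$\mathsf W=1-2\varepsilon T+O(\varepsilon^2),\qquad \mathsf H=1-(j-1)\varepsilon T+O(\varepsilon^2).$$

After division by $\varphi(a)H(a)$, equation (1) is an identity in $\mathbb R[[\varepsilon,\xi]]$.

Let $\ell=\Pi h$. Setting $\varepsilon=0$ and using (M) gives $k=\rho_0\ell$. In particular, $h\neq0$. The identity becomes

$$\mathbb E\big[\rho_0\,e^{T-\varepsilon T^2/2}D\big]=0,\qquad D=\Pi_{\mathsf W}(\mathsf Hh)-\mathsf H\ell.$$

Each coefficient of $D$ in $\varepsilon$ is a polynomial in $(\xi,U)$. If $D=\varepsilon^iD_i+O(\varepsilon^{i+1})$, then

$$\mathbb E[\rho_0\,e^{\xi\cdot U}D_i(\xi,U)]=0.\tag{4}$$

The left side is analytic near the imaginary subspace, so (4) holds for all imaginary $\xi$.

*Step 1: $\ell\neq0$.* Suppose $\ell=0$. By (M), there is a first nonzero form $R(\xi)=\mathbb E[hT^{m+1}]$, and $m\ge1$. In

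$$\mathbb E[\tilde U\,\mathsf W\mathsf Hh]=\sum_i\kappa_i\,\mathbb E[\tilde UT^ih],$$

the terms with $i<m$ vanish. The term $i=m$ is $\kappa_m(0,\nabla R)/(m+1)$, and $\kappa_m\neq0$ by Proposition 2.3.2. So the leading coefficient of $D$ is a nonzero multiple of $\nabla R(\xi)\cdot U$. By (4), the Fourier transform $\hat\rho(\xi)=\mathbb E[\rho_0e^{\mathrm i\xi\cdot U}]$ satisfies

$$\nabla R\cdot\nabla\hat\rho=0\quad\text{on }\mathbb R^d.$$

From a point where $R\neq0$, follow the flow $\dot\xi=\operatorname{sign}(R)\nabla R$. Along it, $|R|$ does not decrease and $\frac{d}{dt}|\xi|^2=2(m+1)|R|$. So the trajectory goes to infinity while $\hat\rho$ stays constant. By the Riemann–Lebesgue lemma, $\hat\rho=0$ on the dense set $\{R\ne0\}$, a contradiction.

*Step 2: $\ell$ is constant, and $h^\perp$ is orthogonal to quadratic polynomials.* By Step 1, $j\ge2$. To first order,

$$D=(j-1)\varepsilon\,[T\ell-\Pi(Tg)]+O(\varepsilon^2),\qquad g=\ell+\frac{j+1}{j-1}h^\perp.$$

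Let $S=\mathbb E[g\tilde U\tilde U^\top]$, with indices $0,\dots,d$. The bracket equals $-\xi\cdot\mathbf v(U)$, where

$$\mathbf v_i(u)=(S\tilde u)_i-u_i(S\tilde u)_0.$$

By (4) and Fourier inversion, $\mathbb E[\rho_0(\mathbf v\cdot\nabla\psi)(U)]=0$ for all smooth compactly supported $\psi$. Since $\mathbb E|\mathbf v(U)|<\infty$, a cutoff extends this to bounded smooth $\psi$ with bounded gradient. These include the restrictions of smooth functions on projective space $\mathbb{RP}^d\supset\mathbb R^d$.

The field $\mathbf v$ generates the flow $[\tilde u]\mapsto[e^{tS}\tilde u]$ on $\mathbb{RP}^d$. The signed measure $\rho_0\,dP_U$ is therefore invariant under this flow. Since $S$ is symmetric, every trajectory converges to a point in an eigenspace of $S$. By dominated convergence, the measure is carried by those eigenspaces.

The measure is nonzero and has a density, so $S=cI$ for some $c$. Hence $\ell=c\neq0$ and $\mathbb E[h^\perp\tilde U\tilde U^\top]=0$. Since $\mathbb Eh=c$, we also have $j\ge3$.

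*Step 3: the remaining case is impossible.* Return to the true weight, and now let $T=x\cdot U$. Since $k=c\rho_0$, equation (1) says that $\rho_0\varphi(\eta)$ is orthogonal to $\Pi_{W(\eta)}(H(\eta)h)-cH(\eta)$. Put $w=W'/W$ and $Z_i=(WH)^{(i)}/(i!\,W)$, evaluated at $a$. That difference expands as

$$
\begin{aligned}
&-c\,H(\eta)^\perp+Z_2\,\Pi(T^2h^\perp)+Z_3\,\Pi(T^3h^\perp)\\
&\qquad-wZ_2\,\Pi\big(T\,\Pi(T^2h^\perp)\big)+\tfrac c2\,wH''(a)\,\Pi\big(T(T^2)^\perp\big)+O(|x|^4),
\end{aligned}
$$

where the remainder is affine in $U$.

Let $Q(x)=\mathbb E[\rho_0T^n]/n!$ be the first nonzero form, so $n\ge1$. Then

$$\mathbb E[\rho_0\varphi(\eta)\tilde U]=\Phi^{(n)}(a)\,(0,\nabla Q)+O(|x|^n).$$

After division by $\varphi(a)$, the part of the identity of degree $n+2$ in $x$ is a linear relation among $Z_3,wZ_2,Z_2,w,1$, with coefficients in $\mathbb R[a]$. Their leading parts in $(\alpha,\bar\alpha)$ are

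$$-He_3,\quad -He_1e_2,\quad He_2,\quad -e_1,\quad 1.$$

Since $e_3$ and $e_1e_2$ are not proportional, all five coefficients vanish. As $cH''\not\equiv0$, the coefficient of $w$ gives

$$0=4\,\nabla Q\cdot\mathbb E[UT(T^2)^\perp]=\nabla Q\cdot\nabla J,\qquad J(x)=\mathbb E\big[((T^2)^\perp)^2\big].$$

The quartic form $J$ is positive away from zero because $U$ has a density. At a maximizer of $|Q|$ on $\{J=1\}$, the two gradients are parallel, and both are nonzero by Euler's identity. This is a contradiction. ∎

**Theorem 2.3.4.** *In the probit model, if $U$ has a density, then omitting $V$ is harmless if and only if $A$ is independent of $X$ or $V$ is Gaussian noise given $U$.*

*Proof.* Sufficiency is Proposition 2.2.1. Suppose the omission is harmless. If $\rho_0=0$, then $\mathbb E[(A-p)Y]=\mathbb E[(A-p)\hat Y]=0$ for all $\beta$, and (Z) shows that $A$ is independent of $X$. Otherwise, Proposition 2.3.3 shows that for every unit vector $v$, the variable $v\cdot V$ is standard normal and independent of $(U,A)$. Characteristic functions give the same conclusion for $V$. ∎

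## 3 Logit

### 3.1 Data generating process

Here $F(a)=1/(1+e^{-a})$, and no density is assumed. Write

$$f=F',\qquad s=f'/f=1-2F,\qquad r=f''/f=(3s^2-1)/2.$$

The score equations are $\mathbb E[\tilde U\hat Y]=\mathbb E[\tilde UY]$. So, with $\rho=A-\Pi A$, the omission is harmless exactly when

$$\mathbb E[\rho\hat Y]=\mathbb E[\rho Y]\quad\text{for every }\beta.\tag{5}$$

### 3.2 Correctly specified group model

For logit, protection comes from a correct linear model for group membership.

**Proposition 3.2.1.** *If $\Pr(A=1\mid X)$ is affine in $U$, the omission is harmless. Conversely, if (5) holds and $\mathbb E[\rho\mid U]=0$, then $\Pr(A=1\mid X)$ is affine in $U$.*

*Proof.* The affine condition says that $\mathbb E[\rho\mid X]=0$, which makes both sides of (5) zero. If $\mathbb E[\rho\mid U]=0$, the left side is zero, and (Z) applies. ∎

### 3.3 Model mis-specification and bias

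By Proposition 3.2.1, it is enough to prove $\mathbb E[\rho\mid U]=0$ using one linear combination of the omitted features. **The next three propositions assume that $V$ is scalar, that (5) holds, and that $\mathbb E[\rho\mid U]\neq0$.** The first derives moment restrictions. The other two rule out $d=1$ and Gaussian-type distributions.

Put $\theta=(x,y)$, $T=x\cdot U+yV$ and $Y=F(a+T)$. Define

$$B=\mathbb E[VUU^\top],\qquad b=\mathbb E[V^2U],\qquad C=\mathbb E[V^2UU^\top].$$

Let $Q_i(\theta)=\mathbb E[\rho T^i]/i!$, and let $Q=Q_n$ be the first nonzero form.

Call a symmetric matrix $M$ *nonresonant* if no nonempty sum of its eigenvalues, with repetitions allowed, is zero. Definite matrices are nonresonant, as is Lebesgue-almost every symmetric matrix. In an eigenbasis, the operator $Mx\cdot\nabla$ multiplies each nonconstant monomial by such a sum. So for nonresonant $M$ it annihilates no nonzero form of positive degree.

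**Proposition 3.3.1.** *The form $Q$ depends only on $x$, and $n\ge2$. Moreover:*

1. *$Bx\cdot\nabla Q=b\cdot\nabla Q=0$.*
2. *If $B=0$ and $b=0$, then $n=2$ and $Cx\cdot\nabla Q=\frac53Q$.*
3. *If $C$ is positive definite, then $n\le4$.*

*Proof.* Write $\Pi_{f(a+T)}V=c_0+c\cdot U$. The vector field $\partial_y-c_0\partial_a-c\cdot\nabla_x$ annihilates $\mathbb E[\tilde UY]$, and hence $\gamma$. By (5), it annihilates $\Psi=\mathbb E[\rho Y]$:

$$\partial_y\Psi-c_0\partial_a\Psi-c\cdot\nabla_x\Psi=\mathbb E[f(a+T)\,\rho\,(V-c_0-c\cdot U)]=0.\tag{6}$$

The Taylor series of $\Psi$ is $\sum_iF^{(i)}(a)Q_i$. With $L=Bx+yb$, the normal equations give $c_0=sy+O(|\theta|^2)$ and

$$c=sL+\tfrac r2\,\mathbb E[UVT^2]-s^2\big(yx+\mathbb E[TUU^\top]L\big)+O(|\theta|^3).$$

In degree $n-1$, equation (6) gives $\partial_yQ=0$. Since $\Pi\rho=0$, it follows that $n\ge2$. In degree $n$, it gives

$$F^{(n+1)}\,\partial_yQ_{n+1}=sF^{(n)}\,L\cdot\nabla Q.$$

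The meromorphic function $F^{(n+1)}/(sF^{(n)})$ is not constant: it tends to $1$ as $a\to-\infty$ and to $(n+1)/2$ as $a\to\mathrm i\pi$. So both sides vanish, which proves part 1.

In degree $n+1$, the coefficient of $y$ is

$$qF^{(n+2)}=\lambda sF^{(n+1)}+(\mu r-\nu s^2)F^{(n)},\tag{7}$$

where $q=\partial_y^2Q_{n+2}(x,0)$ and

$$\lambda=Q+b\cdot\nabla Q_{n+1},\qquad \mu=Cx\cdot\nabla Q,\qquad \nu=nQ+\big(B^2x+\mathbb E[(x\cdot U)UU^\top]b\big)\cdot\nabla Q.$$

At $a=\mathrm i\pi+z$, the function $F^{(n)}$ is a nonzero multiple of $z^{-n-1}$ plus a holomorphic function, and $s=-2/z-z/6+z^3/360+\cdots$. Divide (7) by $F^{(n)}$ and let $a\to-\infty$. Also compare the coefficients of $z^{-n-3}$ and $z^{-n-1}$ in (7). This gives

$$q=\lambda+\mu-\nu,\qquad (n+1)(n+2)q=2(n+1)\lambda+6\mu-4\nu,\qquad (n+1)\lambda=4\nu-3\mu.\tag{8}$$

If $B=0$ and $b=0$, then $\lambda=Q$ and $\nu=nQ$. Now (8) gives $\mu=(n-\frac13)Q$, $q=\frac23Q$ and $(n-1)(n-2)Q=0$. This proves part 2.

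If $n\ge5$, the coefficient of $z^{-n+1}$ also gives $(n+1)\lambda=9\mu-6\nu$. With (8), this yields $\mu=\frac56\nu$ and $(n-2)(n-4)\nu=0$. So $Cx\cdot\nabla Q=0$, which is impossible for positive definite $C$. ∎

**Proposition 3.3.2.** *We cannot have $d=1$.*

*Proof.* Suppose $d=1$. Proposition 3.3.1 gives $B=b=0$ and $n=2$. With $\kappa=\mathbb E[\rho U^2]\neq0$,

$$\mathbb E[\rho\hat Y]=\tfrac\kappa2f'(\gamma_0)\gamma_1^2+O(\gamma_1^3).\tag{9}$$

We first show that $\mathbb E[U\mid V]=0$. Otherwise, let $i\ge2$ be least with $\mathbb E[UV^i]\neq0$. At $x=0$, the score equations give

$$\gamma_1=\frac{F^{(i)}(a)}{i!\,f(a)}\,\mathbb E[UV^i]\,y^i+O(y^{i+1}).$$

The coefficient of $y^{2i}$ in (5) makes $F^{(2i)}$ proportional to $f'(F^{(i)}/f)^2$. In $t=e^a$, these functions begin with $t-4^it^2$ and $t-2^{i+1}t^2$. This forces $i=1$, a contradiction.

Consequently, at $x=0$ and for every $y$,

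$$\gamma_1=0,\qquad s(\gamma_0)=\mathbb E\,s(a+yV),\qquad \partial_x\gamma_1=\mathbb E[U^2f(a+yV)]/f(\gamma_0).$$

For $a\ne0$, put $w=s(a)^2$ and define $\delta,\mathcal B,\mathcal C$ by

$$1+(1-w)\delta=\frac{\mathbb E\,s(a+yV)}{s(a)},\quad \mathcal B=\frac{\mathbb E[U^2f(a+yV)]}{f(a)},\quad \mathcal C=\frac{\mathbb E[\rho U^2f'(a+yV)]}{\kappa f'(a)}.$$

By (9) and $f=(1-s^2)/4$, the coefficient of $x^2$ in (5) is

$$\mathcal C\,\big(1-2w\delta-w(1-w)\delta^2\big)=\big(1+(1-w)\delta\big)\mathcal B^2.\tag{10}$$

We show that (10) fails by order six in $y$.

For $i\ge1$, the coefficients $\mathcal C_i,\mathcal B_i,\delta_i$ of $y^i$ are constant multiples of $f^{(i+1)}/f'$, $f^{(i)}/f$ and $f^{(i-1)}/f'$. Also $\delta_1=0$ and $\delta_2=-\frac14$. Rescale $y$ so that $\delta_2=-12$.

From $s'=(s^2-1)/2$, the ratios $f^{(2)}/f,\dots,f^{(7)}/f$ are multiples of $p_1,sp_2,p_3,sp_4,p_5,sp_6$, where

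$$
\begin{aligned}
p_1&=3w-1,& p_2&=3w-2,\\
p_3&=15w^2-15w+2,& p_4&=45w^2-60w+17,\\
p_5&=315w^3-525w^2+231w-17,& p_6&=315w^3-630w^2+378w-62.
\end{aligned}
$$

Order $i$ of (10) reads $\mathcal C_i-2\mathcal B_i-(1+w)\delta_i=N_i$, where $N_i$ involves only lower orders.

*Orders 1 and 3.* We have $N_1=0$, and $p_1,w$ are linearly independent, so the first-order coefficients vanish. Then $N_3=0$. Since $p_3,wp_2,(1+w)p_1$ are independent, the third-order coefficients vanish too.

*Order 2.* Here $N_2=0$, which gives $\mathcal C_2=16p_2$ and $\mathcal B_2=10p_1$.

*Order 4.* Here $N_4=340-648w+324w^2$. The unique solution is

$$\mathcal C_4=\tfrac{256}{5}p_4,\qquad \mathcal B_4=\tfrac{771}{10}p_3,\qquad \delta_4=-111p_2.$$

*Order 6.* The fifth-order coefficients are multiplied by first-order ones and drop out. Thus

$$
\begin{aligned}
N_6={}&2\mathcal B_2\mathcal B_4+(1-w)\big[\delta_2(2\mathcal B_4+\mathcal B_2^2)+2\delta_4\mathcal B_2\big]\\
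&+2w(\delta_2\mathcal C_4+\delta_4\mathcal C_2)+w(1-w)(\delta_2^2\mathcal C_2+2\delta_2\delta_4)\\
={}&-\tfrac{62124}{5}+\tfrac{258126}{5}w-64800w^2+25758w^3.
\end{aligned}
$$

This must lie in the span of $p_6,p_5,(1+w)p_4$. The linear functional sending $(1,w,w^2,w^3)$ to $(630,495,423,376)$ vanishes on these three polynomials, but equals $1458$ on $N_6$. This is a contradiction. ∎

**Proposition 3.3.3.** *The vector $X$ cannot be distributed as a sub-Gaussian vector plus an independent nondegenerate normal vector.*

*Proof.* Suppose it is. Then $K(\theta)=\log\mathbb Ee^{\theta\cdot X}$ is strongly convex and $0\le K(\theta)=O(|\theta|^2)$. Let $\mathbb E_\theta$ denote expectation under the normalized weight $e^{\theta\cdot X}$. Cauchy–Schwarz bounds the probability of $|X|>t$ under this weight by $c_1e^{c_2|\theta|^2-c_3t^2}$. Hence $\mathbb E_\theta|X|^2=O(1+|\theta|^2)$.

Let $A_\theta$ and $V_\theta$ be the residuals of $A$ and $V$ on $\tilde U$ under this weight, and let $u(\theta)$ and $v(\theta)$ be the fitted slopes. We claim that, for fixed $\theta\neq0$ and integers $k\to\infty$,

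$$\mathbb E_{k\theta}[A_\theta V_\theta]\to0.\tag{11}$$

By the Schur complement formula, (6) says that $\mathbb E[f(a+T)(1,U,A)(1,U,V)^\top]$ is singular. Expanding as $t=e^a\to0$ gives the formal identity

$$\det\sum_{i\ge1}i(-t)^{i-1}M_i=0,\qquad M_i=\mathbb E[e^{iT}(1,U,A)(1,U,V)^\top].$$

Consider the coefficient of $t^{k-1}$ for $k\ge3$. Since $M_1$ is singular, the terms containing $M_k$ sum to

$$\pm k\operatorname{tr}(\operatorname{adj}(M_1)M_k)=\pm k\,\det\mathbb E[e^T\tilde U\tilde U^\top]\;\mathbb E[e^{kT}A_\theta V_\theta].$$

The entries of $M_i$ are bounded by the log-convex sequence $\omega_i=\mathbb E[(1+|X|^2)e^{iT}]$. So every other product of entries is at most $\omega_{k-1}\omega_2\omega_1^d$. There are polynomially many such products, with polynomially bounded coefficients. Therefore

$$|\mathbb E_{k\theta}[A_\theta V_\theta]|\le k^{O(1)}e^{K((k-1)\theta)-K(k\theta)},$$

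and strong convexity proves (11).

Along a subsequence, $K_k(\theta)=K(k\theta)/k^2$ converges locally uniformly to a strongly convex function $K_\infty\ge0$ with $K_\infty(0)=0$. At almost every $\theta$,

$$k^{-1}\mathbb E_{k\theta}X=\nabla K_k(\theta)\to\nabla K_\infty(\theta).$$

The gradients are locally uniformly bounded. So the trace of $\nabla^2K_k(\theta)=\operatorname{Cov}_{k\theta}X$ has bounded integral on each ball. By Fatou's lemma, for almost every $\theta$ this covariance stays bounded along a further subsequence.

Fix such a $\theta\ne0$ and a positive integer $m$. Apply (11) to $\theta/m$ and $km$, and divide by $k^2$. Since $A$ is bounded, the limit is

$$\big(u(\theta/m)\cdot\nabla_xK_\infty(\theta)\big)\big(\partial_yK_\infty(\theta)-v(\theta/m)\cdot\nabla_xK_\infty(\theta)\big)=0.$$

Near $(x,y)=(0,1)$, convexity gives $\partial_yK_\infty>0$. Also $v(\theta/m)\to0$. Hence the first factor vanishes there for all large $m$.

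If $\mathbb E[AU]\neq0$, put $P(x)=\mathbb E[AU]\cdot x$. Otherwise put $P=Q$. In both cases $\nabla P$ is the leading Taylor term of $u$. Letting $m\to\infty$ gives $\nabla P\cdot\nabla_xK_\infty=0$ almost everywhere near $(0,1)$.

Since $K_\infty$ is locally Lipschitz, it is constant along the flow lines of $\nabla P$ in this neighborhood. If $x_0$ maximizes $|P|$ on the unit sphere, then $\nabla P(x_0)$ is a nonzero multiple of $x_0$. So one of these flow lines is a straight segment, contradicting strong convexity. ∎

**Theorem 3.3.4.** *In the logit model, suppose that one of the following holds in the pooled population, for at least one unit linear combination $V_1$ of the standardized omitted residuals:*

- *(a) $d=1$;*
- *(b) $\mathbb E[V_1\mid U]=0$ and $\mathbb E[V_1^2\mid U]=1$;*
- *(c) $\mathbb E[V_1UU^\top]$ is nonresonant, with $U$ standardized;*
- *(d) $(U,V_1)$ is distributed as a sub-Gaussian vector plus an independent nondegenerate normal vector.*

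*Then omitting $V$ is harmless if and only if $\Pr(A=1\mid X)$ is affine in $U$.*

*Proof.* By Proposition 3.2.1, it suffices to show that (5) forces $\mathbb E[\rho\mid U]=0$. Suppose it does not. Cases (a) and (d) contradict Propositions 3.3.2 and 3.3.3. Case (c) contradicts part 1 of Proposition 3.3.1. In case (b), we have $B=0$, $b=0$ and $C=I$, so part 2 gives $2Q=\frac53Q$, which is impossible. ∎

**Corollary 3.3.5.** *Fix any distribution of $X$ with a density. The propensities $\Pr(A=1\mid X)$ that make the omission harmless lie in a linear space of dimension at most $\binom{d+4}{4}$.*

*Proof.* The square-integrable functions $\rho(X)$ satisfying (5) form a linear space containing these propensities. Suppose a member is orthogonal to all polynomials in $U$ of degree at most four. The proof of Proposition 3.3.1 used only (5) and $\Pi\rho=0$, and $C$ is positive definite. So part 3 forces $\mathbb E[\rho\mid U]=0$, and then (5) and (Z) give $\rho=0$. ∎

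## 4 Gaussian groups and other examples

The simulations of Fu et al. draw each group from a normal distribution. For that family both classifications are complete.

**Corollary 4.1.** *Suppose $X$ is nondegenerate normal within each group. An omission is harmless for probit if and only if the conditional law of $V$ given $U$ is the same in both groups. It is harmless for logit if and only if the groups are identically distributed.*

*Proof.* The first claim is Theorem 2.3.4. For the second, subtracting a small multiple of $I$ from both covariance matrices shows that condition (d) holds. An affine function with values in $[0,1]$ on all of $\mathbb R^d$ is constant. ∎

For bounded features, failure of harmlessness means that bias is typical.

**Corollary 4.2.** *For either link, if $X$ is bounded and the omission is not harmless, then $\tau(\beta)\neq0$ for almost every $\beta$. For probit with bounded $X$, this applies whenever $U$ has a density and the groups differ in distribution.*

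*Proof.* The score equations are real analytic, so $\gamma$ and $\tau$ are real analytic in $\beta$. A nonzero analytic function has a null zero set. Finally, a bounded $V$ cannot be Gaussian noise given $U$. ∎

Table 1 applies the theorems to three populations with two features. All three satisfy the linear condition of Fu et al.

**Table 1: Is omitting $V$ harmless?**

| Population | Linear | Probit | Logit |
|---|---|---|---|
| $U\sim\mathcal N(A,1)$ given $A$; $V$ normal and independent of $(U,A)$ | Yes | Yes | No |
| $U,V$ independent and uniform on $[0,1]$; propensity equal to $U$ | Yes | No | Yes |
| Normal groups with equal means, unit variances and correlations $\pm0.5$ | Yes | No | No |

Neither theorem extends to all distributions when $d\ge2$. Let $D$ be a fair Bernoulli variable and let $G$ be an independent normal variable. Set $U=(D,DG)$ and $V=(1-D)G$. For either link, the fit is exact on $\{D=1\}$ and has mean error zero on $\{D=0\}$. So the omission is harmless for every propensity that is constant on $\{D=0\}$, whatever it is elsewhere.

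## 5 Discussion

In linear regression, first and second moments decide whether an omission is harmless. In classification, the answer depends on the whole distribution and on the link. Probit is protected when the omitted variation is Gaussian and independent of the group and the retained features. Logit is protected when group membership follows a linear probability model in the retained features. Neither link inherits the other's protection.

Two questions remain open. For logit with $d\ge2$, we do not know whether some distribution with a density, outside conditions (b)–(d), admits a harmless propensity that is not affine. Also, the theorems say when bias vanishes but not how large it is otherwise. The simulations of Cramer (2007) suggest that omitting independent noise from a logit model often has a small effect. A quantitative version would bound the distance to the harmless populations in terms of $\sup_\beta|\tau(\beta)|$.

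## References

Bender, E. A. (1975). An asymptotic expansion for the coefficients of some formal power series. *Journal of the London Mathematical Society* (2), 9.

Blandhol, C., Bonney, J., Mogstad, M., and Torgovitsky, A. (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Cramer, J. S. (2007). Robustness of logit analysis: Unobserved heterogeneity and mis-specified disturbances. *Oxford Bulletin of Economics and Statistics*, 69.

Fu, R., Liang, Y., and Zhang, P. (2021). Model mis-specification and algorithmic bias. arXiv:2105.15182.

Gail, M. H., Wieand, S., and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*, 71.

Han, F. and Ding, P. (2026). Imputation is all you need: Double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

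Khani, F. and Liang, P. (2020). Feature noise induces loss discrepancy across groups. *ICML*. arXiv:1911.09876.

Lee, L.-F. (1982). Specification error in multinomial logit models: Analysis of the omitted variable bias. *Journal of Econometrics*, 20.

Robins, J., Sued, M., Lei-Gomez, Q., and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science*, 22.

Rosenlicht, M. (1972). Integration in finite terms. *American Mathematical Monthly*, 79.

Shah, R. D. and Bühlmann, P. (2019). Double-estimation-friendly inference for high-dimensional misspecified models. arXiv:1909.10828.

Wang, Z. and Louis, T. A. (2003). Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika*, 90.

Wooldridge, J. M. (2002). *Econometric Analysis of Cross Section and Panel Data*. MIT Press.

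Yatchew, A. and Griliches, Z. (1985). Specification error in probit models. *Review of Economics and Statistics*, 67.
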